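# Dynamic LATEs under Calendar-Time Homogeneity Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic effects of an irreversible treatment are often estimated from a single lottery whose losers can obtain treatment later. The available recursive solution assumes that effects vary neither with calendar time nor across groups that enter treatment at different dates. We ask what the first restriction identifies without the second. Under standard instrumental variable assumptions, with real-valued and integrable potential outcomes, calendar-time homogeneity within latent groups adds no testable implication. Yet it confines the path of dynamic local average treatment effects to a compact convex set, with no bound on outcomes or effects. We characterize this set exactly, for any number of periods and allowing compliers and defiers after the first period. The recursive estimand can lie outside it and have the wrong sign. If the instrument does not affect first-period never-takers and effects are bounded, long follow-up removes the contribution of permanent outcome differences to the width of the bounds.

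*Keywords:* Instrumental Variables; Dynamic Treatment Effects; Partial Identification; Optimal Transport.

## 1 Introduction

Losing a lottery often postpones treatment instead of preventing it. Applicants denied a training program enroll later. Women whose first in-vitro fertilization fails have a child afterwards (Lundborg, Plug and Rasmussen 2017). Patients assigned to medical therapy cross over to surgery (Angrist et al. 2026). Ferman and Tecchio (2025), henceforth FT, show that per-period instrumental variable (IV) estimands can then weight some causal effects negatively.

FT recover dynamic local average treatment effects (LATEs) by a recursion that combines two restrictions. The effect of a given exposure must be stable over calendar time, and it must be shared by the latent groups that enter treatment at different dates. FT also give bounds when neither restriction holds and when only a version of the second does. Those bounds require prior limits on the effects. We study the remaining case, in which only the first restriction holds. It describes a stable environment in which people who gain more from treatment may find their way into it sooner.

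We show that this restriction alone gives finite bounds at every horizon, although it cannot be tested when the range of potential outcomes is unrestricted. Our main result is the exact identified set for the whole path of dynamic LATEs, with monotonicity imposed only in the first period. With $T$ periods, each bound solves a convex problem in $T$ variables, whose objective is computed by backward induction over pre-treatment outcomes.

More can be said when the instrument does not affect first-period never-takers. For nondegenerate outcomes, a dynamic LATE is then point identified exactly when, up to its horizon, compliers who lose the lottery either all remain untreated or all enter together. If effects are bounded, outcomes observed after the horizon of interest can also narrow the bounds.

This paper connects to three literatures. The first recovers exposure effects recursively (Cellini, Ferreira and Rothstein 2010; Bensnes, Huitfeldt and Leuven 2023; FT; Angrist et al. 2026). These recursions transfer effects between groups. The transfer is unnecessary when all controls are treated after the same delay, a case considered by Bell and Bradley (2008). We apply that argument within each latent group and then average, as in the random-coefficient models of Chamberlain (1992). The new difficulty is that group membership is unobserved.

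The second literature concerns partial identification. Our two-period bounds use the trimming argument of Horowitz and Manski (1995) and Lee (2009). Ilciukas (2025) uses trimming to bound effects of parenthood for women who would remain childless if assisted conception failed. Our target includes those who cross over. Vohra and Goldin (2024) bound cumulative effects of an ordered treatment. Galichon and Henry (2011) and Tan, Blanchet and Syrgkanis (2026) obtain identified sets by optimal transport in other models. To our knowledge, the identified set under calendar-time homogeneity has not been derived.

The third literature tests IV models (Balke and Pearl 1997; Kitagawa 2015). Kaido and Ponomarev (2026) give families of inequalities that are sharp for any support restriction with a binary instrument. In our setting, the backward induction reduces the restrictions on initially untreated units to one equation.

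Section 2 presents the argument with two periods. Section 3 treats the general case, and Section 4 concludes. The Appendix contains the proofs.

## 2 Two-period setting

We state the assumptions for periods $t=1,\dots,T$ and then take $T=2$. The instrument $Z$ is binary, with $0<\mathbb P(Z=1)<1$. Treatment is irreversible, so it is described by a potential adoption date $A(z)\in\{1,\dots,T+1\}$. The value $T+1$ means that the unit is never treated in the sample.

The potential outcome at $t$ is $Y_t(0)$ for a unit not yet treated, and $Y_t(1,\tau)$ for a unit first treated at $t-\tau$. This notation embeds the exclusion restriction. Potential outcomes are real-valued and integrable, and their range is otherwise unrestricted. Let $Y^z\in\mathbb R^T$ be the outcome path under assignment $z$:

$$Y^z_t=\begin{cases}Y_t(0),&t<A(z),\\ Y_t(1,t-A(z)),&t\ge A(z).\end{cases}$$

We call $W^z=(A(z),Y^z)$ a *record*. The researcher observes $Z$ and $W=(A,Y)=W^Z$. The reduced form $RF_t$ and first stage $FS_t$ are the differences in the means of $Y_t$ and $\mathbf 1(A\le t)$ between $Z=1$ and $Z=0$.

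**Assumption 2.1 (Valid instrument).**

1. The potential outcomes and adoption dates are jointly independent of $Z$.
2. $FS_1>0$.
3. $A(0)=1$ implies $A(1)=1$.

These are FT's conditions, except that for $T>2$ they state independence period by period. A lottery delivers the joint version.

A *latent group* is a set of units with the same pair $(A(1),A(0))$. For any union $g$ of latent groups, write $\Delta_t^\tau(g)=\mathbb E[Y_t(1,\tau)-Y_t(0)\mid g]$. The first-period compliers are $C_1=\{A(1)=1<A(0)\}$, and the dynamic LATEs are $\Delta_t^{t-1}(C_1)$. A complier's *delay* is $L=A(0)-1\in\{1,\dots,T\}$. Let $g_d$ denote the compliers with delay $d$, and let $q_d=\mathbb P(g_d\mid C_1)$.

**Assumption 2.2 (Calendar-time homogeneity).** For each latent group $g$ with $\mathbb P(g)>0$ and each $\tau$, $\Delta_t^\tau(g)$ takes the same value $\Delta^\tau(g)$ for all $t>\tau$.

Effects may vary freely with exposure and across groups. Assumption 2.2 is not nested with FT's identifying condition (their Assumptions 2.4 and 3.3), which does not require stability within every group. Both hold when effects depend only on exposure.

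Some results simplify under a further condition, which our main characterization does not need.

**Assumption 2.3 (No late compliers or defiers).** $A(1)>1$ implies $A(0)=A(1)$.

This holds automatically if all lottery winners are treated at once. It appears in FT's Remarks 4 and 6, and corresponds to the immediate-compliance case of Angrist et al. (2026). It implies $RF_t/FS_1=\mathbb E[Y^1_t-Y^0_t\mid C_1]$ and $\mathbb P(L\ge t\mid C_1)=FS_t/FS_1$.

A *model* is a joint law of $Z$, the adoption dates and the potential outcomes. The *identified set* of a parameter consists of its values in the models that satisfy the maintained assumptions and generate the observed law of $(Z,W)$.

### 2.1 Decomposition of the dynamic LATE

Let $T=2$, impose Assumption 2.3, and write $q=q_1=(FS_1-FS_2)/FS_1$. The group $g_1$, which FT denote by $(C_1,AT_2)$, is treated at $t=2$ under both assignments. Its $Y_2(0)$ is never observed, and adding a constant to it leaves the data unchanged. So if $q>0$, Assumptions 2.1 and 2.3 allow $\Delta_2^1(C_1)$ to be any real number. Calendar-time homogeneity moves the missing comparison to the first period.

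**Proposition 2.1.** *Under Assumptions 2.1–2.3,*

$$\Delta_2^1(C_1)=\frac{RF_2}{FS_1}+\mathbb E\big[(Y_1^1-Y_1^0)\mathbf 1(L=1)\mid C_1\big].\tag{1}$$

*Proof.* Take $T=2$ in Proposition 3.1. ∎

### 2.2 Partial identification of the dynamic LATE

Lottery losers reveal their adoption dates, so $\mathbb E[Y_1^0\mathbf 1(L=1)\mid C_1]$ is identified. It equals

$$\kappa=\frac{\mathbb E[Y_1\mathbf 1(A=2)\mid Z=0]-\mathbb E[Y_1\mathbf 1(A=2)\mid Z=1]}{FS_1}.$$

The distribution function $F$ of $Y_1^1$ among compliers is also identified (Imbens and Rubin 1997). The only unknown is which of the winners would have crossed over had they lost.

**Proposition 2.2.** *Under Assumptions 2.1–2.3 with $T=2$, the identified set for $\Delta_2^1(C_1)$ is*

$$\frac{RF_2}{FS_1}-\kappa+\left[\int_0^qF^{-1}(u)\,du,\ \int_{1-q}^1F^{-1}(u)\,du\right].\tag{2}$$

*Proof.* See Appendix A.4. ∎

If $F$ has standard deviation $\sigma$, the Cauchy–Schwarz inequality bounds the length of (2) by $\sigma\sqrt{2\min\{q,1-q\}}$. The interval collapses when no complier crosses over, and also when all do. The length of FT's interval is instead proportional to $q$.

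### 2.3 Comparison with the recursive estimand

FT's recursion replaces the last term of (1) by $q\,RF_1/FS_1$. The result need not belong to (2).

Suppose everyone is a first-period complier, and $Y_1$ is uniform on $[0,2]$ among winners. Half of the losers have $Y_1=-1$ and enroll at $t=2$. The other half have $Y_1=1$ and stay out. Let $RF_2=-5/8$. Then $RF_1=1$, $q=1/2$ and $\kappa=-1/2$, which gives:

| Per-period IV | Recursive estimand | Identified set (2) |
|:-:|:-:|:-:|
| $-5/4$ | $-1/8$ | $[1/8,\ 5/8]$ |

Those who cross over do so badly without treatment that their initial gain must be above average, whichever winners they correspond to. Given calendar-time homogeneity, these data reject FT's cross-group restriction and show that both point estimands have the wrong sign.

## 3 $T$-periods setting

We now allow any $T\ge2$ and impose Assumption 2.3 only where stated. The target is $\boldsymbol\Delta=(\Delta_1^0(C_1),\dots,\Delta_T^{T-1}(C_1))^\top$.

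### 3.1 Decomposition with $T$ periods

Let $B$ be the $T\times T$ lag matrix, so that $(By)_1=0$ and $(By)_t=y_{t-1}$. For $d=1,\dots,T$, define

$$S_d=(I-B^d)^{-1},\qquad (S_dy)_t=y_t+y_{t-d}+y_{t-2d}+\cdots,$$

where the sum runs over positive indices.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, if $q_d>0$, the effect path $(\Delta^\tau(g_d))_{\tau=0}^{T-1}$ equals $S_d\,\mathbb E[Y^1-Y^0\mid g_d]$. Consequently,*

$$\boldsymbol\Delta=\mathbb E\big[S_L(Y^1-Y^0)\mid C_1\big].\tag{3}$$

*Proof.* See Appendix A.1. ∎

Every outcome in (3) is observed under one of the two assignments, which is why the bounds are finite. Under Assumption 2.3, FT's estimand can be written as

$$\big(\mathbb E[I-B^L\mid C_1]\big)^{-1}\,\mathbb E[Y^1-Y^0\mid C_1].$$

It averages over groups and then inverts, whereas (3) inverts within groups and then averages.

### 3.2 Testable implications with $T$ periods

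To use (3), we must locate the compliers in each arm. Their outcome path $Y^1$ has law

$$\mu(\cdot)=\frac{\mathbb P(A=1,Y\in\cdot\mid Z=1)-\mathbb P(A=1,Y\in\cdot\mid Z=0)}{FS_1}.$$

Let $\Omega$ be the set of records with $A>1$, and let $N_z(E)=\mathbb P(W\in E\mid Z=z)$ for $E\subseteq\Omega$. The measure $N_1$ describes first-period never-takers, while $N_0$ mixes them with compliers. Under Assumption 2.3, the compliers' $W^0$ has law $\nu^\circ=(N_0-N_1)/FS_1$.

In general this subtraction is invalid, because the instrument may change a never-taker's later behavior. Still, a unit's two records must agree before the earlier of its adoption dates. They must agree throughout if the dates coincide. The following recursion finds the largest mass of never-takers that can be paired in this way with losers' records in a Borel set $E\subseteq\Omega$.

Define

$$\ell_1=\frac{\mathbb P(Z=1\mid W)}{\mathbb P(Z=1)},\qquad \ell_0=\frac{\mathbb P(Z=0\mid W)}{\mathbb P(Z=0)}\mathbf 1(W\in E),$$

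and put $\ell_\wedge=\min\{\ell_0,\ell_1\}$ and $\ell_+=\ell_0+\ell_1$. Write $\mathbb E_t[\cdot]=\mathbb E[\cdot\mid A\ge t,Y_1,\dots,Y_{t-1}]$, set to zero if $\mathbb P(A\ge t)=0$. Start from $V_{T+1}=\ell_\wedge$ and, for $t=T,\dots,2$, let

$$\begin{aligned}V_t=\min\Big\{&\mathbb E_t[\ell_1],\ \ \mathbb E_t[\ell_0],\ \ \mathbb E_t\big[\ell_\wedge\mathbf 1(A=t)+\ell_+\mathbf 1(A>t)\big],\\ &\mathbb E_t\big[\ell_+\mathbf 1(A=t)+V_{t+1}\mathbf 1(A>t)\big]\Big\}.\end{aligned}\tag{4}$$

Finally, let $r(E)=\mathbb E[V_2\mathbf 1(A>1)]$. This number depends only on the observed law.

**Proposition 3.2.** *Consider a law of $(Z,W)$ with integrable $Y$, $0<\mathbb P(Z=1)<1$ and $FS_1>0$. The following are equivalent:*

1. *It is generated by a model satisfying Assumption 2.1.*
2. *It is generated by a model satisfying Assumptions 2.1 and 2.2.*
3. *The measure $\mu$ is nonnegative and $r(\Omega)=\mathbb P(A>1\mid Z=1)$.*

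*Proof.* See Appendix A.2. ∎

### 3.3 Partial identification with $T$ periods

For a continuous, $N_0$-integrable function $f$ of the record, define

$$G_f(u)=\frac{N_0(f\le u)-r(\{f\le u\})}{FS_1},\qquad U(f)=\int u\,dG_f(u).$$

Lemma A.3 shows that, under the conditions of Proposition 3.2, $G_f$ is the stochastically largest distribution that $f(W^0)$ can have among compliers. It plays the role of a trimmed distribution.

Our main result requires no bound on effects. It also covers the optional restriction that, for some $K<\infty$,

$$|\Delta^\tau(g_d)|\le K\quad\text{for all }\tau\le T-1\text{ and all }d\text{ with }q_d>0.\tag{5}$$

**Proposition 3.3.** *Suppose the observed law satisfies the equivalent conditions of Proposition 3.2.*

*(a) Under Assumptions 2.1 and 2.2, the identified set $\Theta$ for $\boldsymbol\Delta$ is nonempty, compact and convex. For every $c\in\mathbb R^T$,*

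$$\max_{\boldsymbol\Delta\in\Theta}c^\top\boldsymbol\Delta=\inf_{\lambda\in\mathbb R^T}\left\{\int\max_{d}\big[c^\top S_dy-\lambda_d\big]\,d\mu(y)+U\big(\lambda_{A-1}-c^\top S_{A-1}Y\big)\right\}.\tag{6}$$

*(b) If (5) is also imposed, the identified set $\Theta_K$ is compact, convex and possibly empty. With $\sup\emptyset=-\infty$,*

$$\begin{aligned}\sup_{\boldsymbol\Delta\in\Theta_K}c^\top\boldsymbol\Delta=\inf_{\lambda,\xi_1,\dots,\xi_T\in\mathbb R^T}\Big\{&\int\max_d\big[(c-\xi_d)^\top S_dy+K\|\xi_d\|_1-\lambda_d\big]\,d\mu(y)\\&+U\big(\lambda_{A-1}-(c-\xi_{A-1})^\top S_{A-1}Y\big)\Big\}.\end{aligned}\tag{7}$$

*(c) If Assumption 2.3 is also imposed and is compatible with the data (that is, $\nu^\circ\ge0$), then (a) and (b) hold with $U(f)$ replaced by $\int f\,d\nu^\circ$.*

*None of these sets shrinks if Assumption 2.2 is strengthened to hold for each unit's own effects.*

*Proof.* See Appendix A.3. ∎

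A compact convex set is determined by its support function, so (6) describes $\Theta$ completely. Taking $c$ to be plus or minus a unit vector gives sharp bounds at one horizon. Other choices give sharp bounds on fade-out or on present values.

The first term of (6) assigns delays to winning compliers. The second selects the compliers among the losers. The multipliers $\lambda$ force the two distributions of delays to agree.

**Remark 1.** If potential outcomes have a known range, the bounds remain valid but need not be sharp, and Assumption 2.2 may become testable.

**Remark 2.** Suppose only that $|\Delta_{t+1}^\tau(g)-\Delta_t^\tau(g)|\le\varepsilon$ for all $g$, $t$ and $\tau$. For the group $g_d$, the $t$-th coordinate of (3) uses $\lfloor(t-1)/d\rfloor$ substitutions. Each moves an effect back $d$ periods and errs by at most $\varepsilon d$. The bounds on $\Delta_t^{t-1}(C_1)$ from (6) therefore remain valid once widened by $\varepsilon(t-1)$ on each side.

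### 3.4 Point identification and the width of the bounds

This subsection maintains Assumption 2.3, so that the shares $q_d$ are identified.

**Proposition 3.4.** *Suppose Assumptions 2.1–2.3 hold and $\mu$ is not concentrated on an affine hyperplane. Then $\Delta_t^{t-1}(C_1)$ is point identified if and only if $FS_s\in\{0,FS_1\}$ for every $s\le t$. In that case, with $d$ the number of periods $s\le t$ in which $FS_s=FS_1$,*

$$\Delta_t^{t-1}(C_1)=\frac{RF_t+RF_{t-d}+RF_{t-2d}+\cdots}{FS_1}.$$

*Proof.* See Appendix A.5. ∎

Sufficiency is the common-delay argument of Bell and Bradley (2008). Necessity shows that no other pattern of crossover works.

To describe the width of the bounds, suppose that

$$\mu\text{ is the law of }(\alpha+e_1,\dots,\alpha+e_T),\qquad\mathbb E|\alpha|<\infty,\qquad \operatorname{Var}(e)\preceq\omega^2I.\tag{8}$$

Here $\alpha$ is a permanent component. The transitory component $e$ may have any mean path and may depend on $\alpha$. Fix $t\ge2$, and let

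$$n_d=\left\lfloor\frac{t-1}{d}\right\rfloor,\qquad R_t=\omega\sum_{d<t}\sqrt{q_dn_d}\ \le\ \omega\sqrt{t(1+\log t)}.$$

Let $\dot Y^z_s=Y^z_s-T^{-1}\sum_kY^z_k$ denote deviations from a unit's own time average, and define

$$\widetilde\Delta_t=\frac{RF_t}{FS_1}+\sum_{d<t}q_d\sum_{j=1}^{n_d}\Big(\mathbb E[\dot Y^1_{t-jd}\mid C_1]-\mathbb E[\dot Y^0_{t-jd}\mid g_d]\Big).$$

This quantity is identified from $\mu$ and $\nu^\circ$.

**Proposition 3.5.** *Suppose Assumptions 2.1–2.3 and (8) hold.*

*(a) The length of the identified interval for $\Delta_t^{t-1}(C_1)$ differs by at most $2R_t$ from*

$$\int_0^1F^{-1}_{n_L}(u)\big[F_\alpha^{-1}(u)-F_\alpha^{-1}(1-u)\big]\,du,\tag{9}$$

*where $F^{-1}_{n_L}$ and $F_\alpha^{-1}$ are the quantile functions of $n_L$ and $\alpha$ among compliers.*

*(b) If (5) also holds, then*

$$\big|\Delta_t^{t-1}(C_1)-\widetilde\Delta_t\big|\le R_t+\frac{t-1}{T}\,K\,\frac{FS_1-FS_t}{FS_1}.\tag{10}$$

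*For every $T\ge t\ge2$ and $K>0$, equality holds in some model with $\omega=0$ and $FS_t<FS_1$.*

*Proof.* See Appendix A.6. ∎

Since $n_L$ is roughly $t/L$, permanent differences between people make the interval in (a) widen about linearly with the horizon. Part (b) shows how further follow-up removes this cost.

With effects bounded by $K$, FT's bounds have half-length $K(FS_1-FS_t)/FS_1$, however long the panel is. Calendar-time homogeneity multiplies that term by $(t-1)/T$, at the price of a term that involves only transitory variation. Both intervals are valid, and the sharp interval from Proposition 3.3(c) lies in their intersection.

## 4 Conclusion

Stability of effects over calendar time has identifying power even when people select their treatment dates on their gains. With a valid static instrument and integrable outcomes, it gives a compact identified set for the dynamic LATEs, which we characterize with late compliers and defiers allowed. Comparing the recursive estimand with this set shows how much of a conclusion rests on homogeneity across groups, and can reject that homogeneity.

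The bounds can be wide at long horizons. Without late compliers or defiers, a bound on effects and a longer panel reduce the part of their width that is due to permanent differences. All our results concern identification, and we leave inference for future work.

## A Proofs

Write $p=FS_1$, and let $Q_z$ be the law of $W$ given $Z=z$. Besides the max-flow min-cut theorem for finite networks, we use two standard results.

*Kantorovich duality* (Villani 2009, Theorems 4.1 and 5.10). Take two finite measures of equal positive mass on Polish spaces and a bounded upper semicontinuous reward $\rho$. The maximal integral of $\rho$ over their couplings is attained. It equals the infimum of $\int\varphi+\int\psi$ over bounded continuous functions with $\varphi(w)+\psi(\tilde w)\ge\rho(w,\tilde w)$.

*Minimax theorem* (Sion 1958). Suppose a continuous function is concave in $x$ on a compact convex set and convex in $\lambda$ on a convex set. Then $\sup_x\inf_\lambda=\inf_\lambda\sup_x$.

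### A.1 Proof of Proposition 3.1

Members of $g_d$ adopt at $1$ if $Z=1$ and at $d+1$ if $Z=0$. By Assumption 2.2,

$$\mathbb E[Y^1_t-Y^0_t\mid g_d]=\Delta^{t-1}(g_d)-\mathbf 1(t>d)\,\Delta^{t-1-d}(g_d).\tag{11}$$

The right side is the $t$-th coordinate of $I-B^d$ applied to the group's effect path. Multiply by $S_d$ and average over $d$.

### A.2 Proof of Proposition 3.2

Call records $w=(a,y)$ and $\tilde w=(b,\tilde y)$ *compatible* if $y_t=\tilde y_t$ for $t<\min\{a,b\}$, and $y=\tilde y$ when $a=b$. Compatible pairs form a closed set. A coupling of $Q_1$ and $Q_0$ is *admissible* if it is concentrated on compatible pairs and gives no mass to $\{b=1<a\}$.

A *matching* is a measure $\pi$ on compatible pairs in $\Omega^2$ whose marginals satisfy $\pi_1\le N_1$ and $\pi_0\le N_0$. It is *complete* if $\pi_1=N_1$. Let

$$\mathcal V=\{(N_0-\pi_0)/p:\ \pi\text{ is a complete matching}\}.$$

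Since $N_0(\Omega)-N_1(\Omega)=p$, the elements of $\mathcal V$ are probability measures.

**Lemma A.1.** *(i) Under Assumption 2.1, the law of $(W^1,W^0)$ is admissible. Conversely, each admissible coupling is the law of $(W^1,W^0)$ in a model that generates the data, satisfies Assumption 2.1, and has $Y_t(1,\tau)-Y_t(0)$ free of $t$ for every unit.*

*(ii) An admissible coupling exists if and only if $\mu\ge0$ and $\mathcal V\ne\emptyset$. The possible laws of $(Y^1,W^0)$ given $C_1$ are then exactly the couplings of $\mu$ with an element of $\mathcal V$. Under Assumption 2.3, they are exactly the couplings of $\mu$ with $\nu^\circ$.*

*Proof.* (i) The first claim follows from independence, first-period monotonicity and the definition of $Y^z$.

For the converse, draw $(a,y,b,\tilde y)$ from the coupling and set $A(1)=a$ and $A(0)=b$. We construct $u,\delta\in\mathbb R^T$ and set $Y_t(0)=u_t$ and $Y_t(1,\tau)=u_t+\delta_{\tau+1}$. Adoption at $k$ then produces the path $u+B^{k-1}\delta$.

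If $a=b$, take $u=y$ and $\delta=0$. If $a<b$, the first $a-1$ entries of $y-\tilde y$ vanish. Deleting them and appending zeros gives a vector $v$ with $B^{a-1}v=y-\tilde y$. Take $\delta=S_{b-a}v$ and $u=y-B^{a-1}\delta$. Adoption at $a$ produces $y$, and adoption at $b$ produces

$$y-B^{a-1}(I-B^{b-a})\delta=\tilde y.$$

The case $a>b$ is symmetric. For each $(a,b)$ the construction is linear in $(y,\tilde y)$, so the potential outcomes are integrable. Draw $Z$ independently, with its observed probability.

(ii) Split an admissible coupling over $\{a=b=1\}$, $\{a=1<b\}$ and $\{a,b>1\}$. The first piece pairs identical records and exhausts the restriction of $Q_0$ to $\{A=1\}$. The third is a complete matching $\pi$. The second therefore has marginals $p\mu$ and $N_0-\pi_0$. Conversely, any three such pieces sum to an admissible coupling. Assumption 2.3 holds exactly when the third piece pairs identical records, and then $\pi_0=N_1$. ∎

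**Lemma A.2.** *The largest mass of a matching with $\pi_0$ concentrated on $E$ is attained and equals $r(E)$.*

*Proof.* Let $P$ be the law of $W$, and let $Y_{<t}=(Y_1,\dots,Y_{t-1})$. Let $P_t$ be the image under $Y_{<t}$ of $P$ restricted to $\{A\ge t\}$.

A *$t$-matching* is a measure on compatible pairs with both dates at least $t$, whose marginals are at most $\ell_1P$ and $\ell_0P$. The two records in such a pair share $Y_{<t}$. The *profile* of a measure on these pairs, or on records with $A\ge t$, is the density of its image under $Y_{<t}$ with respect to $P_t$.

We show by backward induction that every $t$-matching has profile at most $V_t$, and that some $t$-matching has profile $V_t$. Integrating at $t=2$ then proves the lemma. At $t=T+1$, paired records are identical, so the largest profile is $\ell_\wedge$.

Let $t\le T$. Say that a record *enters* if $A=t$ and *waits* if $A>t$. Put

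$$\begin{aligned}\theta_z&=\mathbb E_t[\ell_z\mathbf 1(A=t)],&\qquad\theta_*&=\mathbb E_t[\ell_\wedge\mathbf 1(A=t)],\\ \zeta_z&=\mathbb E_t[\ell_z\mathbf 1(A>t)],&\zeta_*&=\mathbb E_t[V_{t+1}\mathbf 1(A>t)].\end{aligned}$$

Split a $t$-matching according to whether each record enters or waits, listing the $Z=1$ record first. The four profiles are nonnegative and satisfy

$$\begin{aligned}x_{ee}+x_{ew}&\le\theta_1,&\quad x_{ee}+x_{we}&\le\theta_0,&\quad x_{ee}&\le\theta_*,\\ x_{we}+x_{ww}&\le\zeta_1,& x_{ew}+x_{ww}&\le\zeta_0,& x_{ww}&\le\zeta_*.\end{aligned}\tag{12}$$

The bound $\theta_*$ holds because two entering records must be identical. The bound $\zeta_*$ is the induction hypothesis.

Maximizing the sum of the four profiles subject to (12) is a max-flow problem. To block $x_{ew}$ and $x_{we}$, a finite cut must contain one of $\theta_1,\zeta_0$ and one of $\zeta_1,\theta_0$. Blocking $x_{ee}$ and $x_{ww}$ as well leaves four minimal cuts. The maximum is therefore

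$$\min\{\theta_1+\zeta_1,\ \theta_0+\zeta_0,\ \theta_*+\zeta_1+\zeta_0,\ \theta_1+\theta_0+\zeta_*\}=V_t.$$

To attain it, choose a maximizer of (12) measurably in $Y_{<t}$, for instance the first optimal basic solution in a fixed list of bases. With $0/0=0$, build four pieces:

1. Pair the measure $\ell_\wedge\mathbf 1(A=t)P$ with itself along the diagonal, and multiply by $x_{ee}/\theta_*$.
2. Multiply an optimal $(t+1)$-matching by $x_{ww}/\zeta_*$.
3. The unused parts of $\ell_1\mathbf 1(A=t)P$ and $\ell_0\mathbf 1(A>t)P$ have profiles $\theta_1-x_{ee}$ and $\zeta_0-x_{ww}$, both at least $x_{ew}$. Scale each down to profile $x_{ew}$ and couple them independently given $Y_{<t}$.
4. Do the same for $x_{we}$, using the unused parts of $\ell_1\mathbf 1(A>t)P$ and $\ell_0\mathbf 1(A=t)P$.

In the last two pieces the dates differ, the earlier one is $t$, and the records share $Y_{<t}$. These pairs are thus compatible. The four pieces sum to a $t$-matching with profile $V_t$. ∎

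By Lemma A.1(i), statements 1 and 2 of the proposition are each equivalent to the existence of an admissible coupling. By Lemma A.2, a complete matching exists exactly when $r(\Omega)=N_1(\Omega)$. Lemma A.1(ii) completes the proof.

### A.3 Proof of Proposition 3.3

We first show that one matching attains $r$ on all lower level sets of a function. This is a continuous version of the greedy property of polymatroids (Edmonds 1970).

**Lemma A.3.** *Suppose $r(\Omega)=N_1(\Omega)$, and let $f$ be continuous and $N_0$-integrable. Then $G_f$ is a distribution function and $U(f)=\max_{\nu\in\mathcal V}\int f\,d\nu$.*

*Proof.* Restricting a matching to pairs with $\tilde w\in E$ shows that $\pi_0(E)\le r(E)$. Hence $\nu(f\le u)\ge G_f(u)$ for all $\nu\in\mathcal V$. It suffices to find one $\nu\in\mathcal V$ with equality for every $u$.

Let $\chi=1/(1+\exp f)$. Add an isolated point $*$ to $\Omega$, and consider couplings of $N_1+p\delta_*$ with $N_0$. Let the reward be $\chi(\tilde w)$ on compatible pairs and zero elsewhere, including on pairs that involve $*$. This reward is bounded and upper semicontinuous.

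Take any dual feasible pair $(\varphi,\psi)$. The reward is nonnegative, so replacing the pair by $(\varphi-\inf\varphi,\ \psi+\inf\varphi)$ makes both functions nonnegative without changing the dual value. A compatible pair with $\chi(\tilde w)>x$ has either $\varphi(w)>x$ or $\chi(\tilde w)-\psi(\tilde w)\le x$. By Lemma A.2,

$$r(\{\chi>x\})\le N_1(\varphi>x)+N_0(\chi-\psi\le x<\chi).$$

Integrating over $x$ gives

$$\int_0^1r(\{\chi>x\})\,dx\le\int\varphi\,dN_1+\int\psi\,dN_0,$$

and the right side is at most the dual value of $(\varphi,\psi)$.

Let $\pi$ be the restriction of an optimal coupling to compatible pairs. It is a matching, and duality gives

$$\int_0^1\pi_0(\chi>x)\,dx=\int\chi\,d\pi_0\ \ge\ \int_0^1r(\{\chi>x\})\,dx.$$

Since $\pi_0\le r$, the two integrands agree almost everywhere. Thus $\pi_0(f<u)=r(\{f<u\})$ on a dense set of $u$.

For any $u$, take $u_n\downarrow u$ in that set with $u_n>u$. As $r$ is monotone,

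$$r(\{f\le u\})\le\pi_0(f<u_n)\to\pi_0(f\le u).$$

So $\pi_0(f\le u)=r(\{f\le u\})$ for all $u$. Finally, taking $u_n\to\infty$ in the same set,

$$\pi_0(\Omega)\ge r(\{f<u_n\})\ge r(\Omega)-N_0(f\ge u_n)\to N_1(\Omega).$$

Hence $\pi$ is complete, and $\nu=(N_0-\pi_0)/p$ is the required measure. ∎

*Compactness and convexity.* For an admissible coupling, let

$$m_d=\mathbb E[(Y^1-Y^0)\mathbf 1(L=d)\mid C_1].$$

Let $\mathcal M$ be the set of resulting arrays $(q_d,m_d)_{d\le T}$. Admissible couplings have fixed marginals and are concentrated on a closed set, so they form a convex and weakly compact set. The array is linear in the coupling, since $\mathbb P(C_1)=p$ is fixed. It is continuous because dates are discrete and the fixed marginals make outcomes uniformly integrable. Thus $\mathcal M$ is nonempty, compact and convex.

By Proposition 3.1 and Lemma A.1(i),

$$\Theta=\Big\{\sum_dS_dm_d:\ (q,m)\in\mathcal M\Big\}.$$

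The set $\Theta_K$ is obtained by adding the constraints $\|S_dm_d\|_\infty\le Kq_d$. Both sets are therefore compact and convex. The models built in Lemma A.1 satisfy calendar-time homogeneity unit by unit, which proves the last sentence of the proposition.

*The support function of $\mathcal M$.* Fix numbers $\eta_d$ and vectors $v_d$, and define two sets.

- $\mathcal M_1$ consists of the pairs $(q^1,s^1)$ with $q^1_d=\mathbb P(L=d)$ and $s^1=\mathbb E[\eta_L+v_L^\top Y^1]$. It ranges over all laws of $(L,Y^1)$ with $L\in\{1,\dots,T\}$ and $Y^1\sim\mu$.
- $\mathcal M_0$ consists of the pairs $(q^0,s^0)$ with $q^0_d=\nu(A=d+1)$ and $s^0=\int v_{A-1}^\top Y\,d\nu$. It ranges over $\nu\in\mathcal V$.

Both are compact and convex, by the argument above. When $q^1=q^0$, the two laws can be joined by making $Y^1$ and $Y^0$ independent given $L$. Lemma A.1(ii) therefore gives

$$\max_{\mathcal M}\sum_d(\eta_dq_d+v_d^\top m_d)=\sup_{\mathcal M_1\times\mathcal M_0}\ \inf_\lambda\ \big\{s^1-s^0-\lambda^\top(q^1-q^0)\big\}.$$

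Exchange the supremum and the infimum by the minimax theorem. The maximum over $\mathcal M_1$ is reached by choosing the best $d$ for each $y$. The maximum over $\mathcal M_0$ is given by Lemma A.3. The value is thus

$$\inf_\lambda\left\{\int\max_d\big[\eta_d+v_d^\top y-\lambda_d\big]\,d\mu+U\big(\lambda_{A-1}-v_{A-1}^\top Y\big)\right\}.\tag{13}$$

*Parts (a)–(c).* Taking $\eta_d=0$ and $v_d=S_d^\top c$ in (13) gives (6). For (7), note that

$$\inf_{\xi}\sum_d\big[(c-\xi_d)^\top S_dm_d+Kq_d\|\xi_d\|_1\big]$$

equals $c^\top\sum_dS_dm_d$ if $\|S_dm_d\|_\infty\le Kq_d$ for all $d$, and equals $-\infty$ otherwise. The sum is linear in $(q,m)$ and convex in $\xi$. Take the supremum over $\mathcal M$, apply the minimax theorem, and use (13). For (c), repeat the argument with $\{\nu^\circ\}$ in place of $\mathcal V$, as Lemma A.1(ii) allows.

### A.4 Proof of Proposition 2.2

Apply Proposition 3.3(c) with $c=(0,1)^\top$. Then $c^\top S_1y=y_1+y_2$ and $c^\top S_2y=y_2$. With $x=\lambda_1-\lambda_2$, the right side of (6) becomes

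$$\frac{RF_2}{FS_1}-\kappa+\inf_x\left\{\int_0^1\big(F^{-1}(u)-x\big)^+du+qx\right\}.$$

The expression in braces is at least $\int_{1-q}^1F^{-1}(u)\,du$. Equality holds at $x=F^{-1}(1-q)$, or in the limit if $q\in\{0,1\}$. The lower endpoint follows in the same way from $-c$, and convexity gives the points in between.

### A.5 Proof of Proposition 3.4

Since $\mathbb P(L\ge s\mid C_1)=FS_s/FS_1$, the condition says that $\min\{L,t\}$ equals a constant $d$ among compliers. Row $t$ of $S_L$ depends only on $\min\{L,t\}$, so (3) gives the formula.

If the condition fails, there are $d<k$ with $d<t$ and $q_d,q_k>0$. Let $X=((S_d-S_k)Y^1)_t$. Its coefficient on $Y^1_{t-d}$ is one, so $X$ is not constant under $\mu$. Put

$$h=\mathbf 1(X>\mathbb E_\mu X)-\mu(X>\mathbb E_\mu X).$$

Given $Y^1$, assign delay $d$ with probability $q_d+\varepsilon h$ and delay $k$ with probability $q_k-\varepsilon h$. Assign every other delay $j$ with probability $q_j$. For small $|\varepsilon|$ this is a joint law of $(L,Y^1)$ with the correct marginals. Join it with $\nu^\circ$ given $L$.

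By Lemma A.1, the result arises in a model that generates the data and satisfies Assumptions 2.1–2.3. By (3), the dynamic LATE is affine in $\varepsilon$, with slope $\mathbb E_\mu[Xh]=\mathbb E_\mu(X-\mathbb E_\mu X)^+>0$. It is therefore not point identified.

### A.6 Proof of Proposition 3.5

All moments below are taken among compliers. The stated bound on $R_t$ follows from the Cauchy–Schwarz inequality and $\sum_{d<t}n_d\le t(1+\log t)$.

(a) The law of $(L,Y^0)$ is identified, and by Lemma A.1 the dependence between $L$ and $Y^1$ is unrestricted. Any joint law of $(L,Y^1)$, or of $(L,\alpha)$, with the given marginals extends to one of $(L,\alpha,e)$. By (3), $\Delta_t^{t-1}(C_1)$ equals an identified constant plus

$$\operatorname{Cov}(n_L,\alpha)+\sum_{d<t}\operatorname{Cov}\Big(\mathbf 1(L=d),\ \sum_{j=1}^{n_d}e_{t-jd}\Big).$$

By the Cauchy–Schwarz inequality and (8), the $d$-th summand is at most $\omega\sqrt{q_dn_d}$ in absolute value. The sum is thus at most $R_t$ in absolute value. The first covariance is largest under the comonotone coupling and smallest under the countermonotone one. The difference between these two values is (9), which proves (a).

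(b) Let $\bar Y^z=T^{-1}\sum_kY_k^z$. Equation (3) gives

$$\Delta_t^{t-1}(C_1)-\widetilde\Delta_t=\sum_{d<t}\operatorname{Cov}\Big(\mathbf 1(L=d),\ \sum_{j=1}^{n_d}\dot Y^1_{t-jd}\Big)+\sum_{d<t}q_dn_d\,\mathbb E[\bar Y^1-\bar Y^0\mid g_d].$$

Demeaning is an orthogonal projection that removes $\alpha$, so $\operatorname{Var}(\dot Y^1)\preceq\omega^2I$. The first sum is again at most $R_t$ in absolute value. Summing (11) over all periods gives

$$\mathbb E[\bar Y^1-\bar Y^0\mid g_d]=\frac1T\sum_{\tau=T-d}^{T-1}\Delta^\tau(g_d),$$

which is at most $Kd/T$ in absolute value. Since $dn_d\le t-1$ and $\sum_{d<t}q_d=(FS_1-FS_t)/FS_1$, inequality (10) follows.

For equality, let everyone be a complier, with $L=1$ or $L=T$ equally likely. Let $Y^0=0$, and let $Y^1_s=\alpha\in\{-K,K\}$ for all $s$. Choose the law of $\alpha$ so that

$$\mathbb E[\alpha\mid L=1]=K/T=-\mathbb E[\alpha\mid L=T].$$

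Lemma A.1 supplies a model satisfying Assumptions 2.1–2.3. In it, $\Delta^\tau(g_1)=(\tau+1)K/T$ and $\Delta^\tau(g_T)=-K/T$, so (5) holds. Moreover, $\omega=0$, $\widetilde\Delta_t=0$, $FS_1=1$ and $FS_t=1/2$. Both sides of (10) equal $K(t-1)/(2T)$.
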